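\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\title{\LARGE The Critical Drift Rate of Safe Zeroth-Order Optimization\\ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
How fast may unknown constraints change before no zeroth-order method can stay feasible? We consider one exact sample per time step in $\R^d$. The functions are Lipschitz, $M$-smooth and possibly non-convex, and their values move by at most $\rho$ per step. The constraints satisfy a uniform Mangasarian--Fromovitz condition with slope $\ell$. For fixed problem constants and $d\to\infty$, we prove that the critical drift rate is
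\[
\Big(\frac{\pi^2}{4}+o(1)\Big)\frac{\ell^2}{M\,d\,\ln^2 d},
\]
whatever the number of constraints. Below this rate, a deterministic feasible-direction method started in the interior never takes an infeasible sample. Above it, every method, even a randomized one, can be forced to take such a sample with probability one. The same constant determines how accurately a deterministic method can track stationary points.
\end{abstract}

\section{Introduction}
Power networks, industrial processes and robots are often optimized while they operate. Every trial setting is then applied to the real system and has to respect its constraints. Safe zeroth-order methods meet this requirement using only measured function values. One reason for working without a model is that the system does not stay the same: Guo et al.\ \cite{szolp} name slowly varying parameters and disturbances among the obstacles to modelling Optimal Power Flow. In a changing system, however, even standing still is unsafe. A method must keep learning where the boundary is while its measurements go out of date.

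The guarantees of SafeOpt \cite{sui}, LB-SGD \cite{lbsgd}, SZO-QQ \cite{szoqq} and SZO-LP \cite{szolp} concern fixed functions. SZO-LP is our starting point because it tightens the near-active constraints in its direction-finding subproblem, so that each step moves inward. In \cite{szolp} this serves to avoid short steps. It can also act as a restoring force against drift, which raises the question of how much drift such a force can withstand.

Several works allow the problem to vary. Bunin et al.\ \cite{bunin} and Li et al.\ \cite{li} shrink their certified safe sets as the data age, which protects the samples as long as a certified point remains. Hamoud et al.\ \cite{hamoud} obtain zero violation for slowly changing convex constraints, with richer feedback than one function value per step. Robert and Bianchin \cite{robert} analyze zeroth-order tracking of drifting non-convex objectives. We are not aware of a result that identifies the largest drift compatible with permanent feasibility, even up to a constant factor.

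This paper makes three contributions, all under the assumptions of Section~\ref{sec:problem}.
\begin{itemize}
\item We give a deterministic method, Safe Zeroth-Order optimization under Drift (SZO-D). In every dimension $d\ge2$, an explicit bound on the drift guarantees that all its samples are feasible. We also bound how often they fail to be approximately stationary (Theorem~\ref{thm:upper}).
\item For fixed problem constants and $d\to\infty$, we show that the drift tolerated by SZO-D is optimal among all methods, including the factor $\ln^2d$ and the constant $\pi^2/4$ (Theorem~\ref{thm:main}). Its tracking accuracy is optimal in the same sense among deterministic methods (Theorem~\ref{thm:track}).
\item We show that randomized methods which only have to survive a subexponential horizon, under subexponentially many constraints, have a critical rate of order $1/d$ (Theorem~\ref{thm:random}). The factor $\ln^2d$ is thus the price of a guarantee that never expires.
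\end{itemize}

\textit{Notations:} The vectors $e_j$ form the standard basis of $\R^d$, and $x^{(j)}=\ip{x}{e_j}$. The symbol $\|\cdot\|$ stands for the Euclidean or the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. We set $\mathbb Z_i^j=\{i,\dots,j\}$. A function is $M$-smooth if its gradient is $M$-Lipschitz. Throughout, $d\geq2$.

\section{Problem Formulation}\label{sec:problem}
At each time $t=0,1,2,\dots$ we face the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f_0^t(x)\quad\text{subject to}\quad x\in\Omega^t:=\{x:f_i^t(x)\le0,\ i\in\mathbb Z_1^m\}.
\end{equation}
The sequence of functions is unknown and fixed in advance. A \emph{method} picks one point $z_t$ at time $t$ and observes $f_i^t(z_t)$ for all $i\in\mathbb Z_0^m$. The point is a Borel function of the earlier observations and, for a randomized method, of a random seed. The sample is \emph{feasible} if $z_t\in\Omega^t$. We write $\mathcal A^t(x,\delta)=\{i\ge1:f_i^t(x)\ge-\delta\}$ for the near-active set. The constants $L>\ell>0$ and $M,r,\rho>0$ below are known.

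\begin{assumption}\label{ass:smooth}
Every $f_i^t$ is $L$-Lipschitz and $M$-smooth on $\R^d$.
\end{assumption}
\begin{assumption}\label{ass:drift}
For all $i,t$ and $x$, we have $|f_i^{t+1}(x)-f_i^t(x)|\le\rho$.
\end{assumption}
\begin{assumption}\label{ass:mfcq}
A point $x_0$ with $f_i^0(x_0)\le-r$ for all $i\ge1$ is known. For every $t$ and $x\in\Omega^t$, there is an $s$ with $\|s\|\le1$ and $\ip{\nabla f_i^t(x)}{s}\le-\ell$ for all $i\in\mathcal A^t(x,r)$.
\end{assumption}
A sequence satisfying Assumptions \ref{ass:smooth}--\ref{ass:mfcq} is called \emph{admissible}. The second part of Assumption~\ref{ass:mfcq} is the extended Mangasarian--Fromovitz condition of \cite{lbsgd}. It prevents the region around the current point from simply vanishing. The accumulated drift is not restricted.

\begin{definition}\label{def:stat}
A point $x\in\Omega^t$ is $(\epsilon,\delta)$-stationary at time $t$ if some convex combination of the gradients $\nabla f_i^t(x)$, $i\in\{0\}\cup\mathcal A^t(x,\delta)$, has norm at most $\epsilon$.
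\end{definition}
This is an approximate Fritz John condition. Suppose $\epsilon<\ell$ and $\delta\le r$. Taking the inner product with the direction in Assumption~\ref{ass:mfcq} shows that the weight of $\nabla f_0^t(x)$ is at least $(\ell-\epsilon)/(L+\ell)$. Dividing by this weight gives an approximate KKT pair. Its stationarity and complementarity residuals are at most $(L+\ell)/(\ell-\epsilon)$ times $\epsilon$ and $\delta$, respectively.

\section{Algorithm: SZO-D}\label{sec:alg}
We begin with the estimation of a gradient that changes while it is being measured. The following quantities are used in the rest of the paper:
\begin{equation}\label{eq:const}
\omega=\sqrt{M\rho d},\qquad c_d=\frac{\ln d}{\pi}+4,\qquad \eta=2\omega\,(c_d+\sqrt{c_d}).
\end{equation}
As $d\to\infty$, we have $\eta=(2/\pi+o(1))\,\omega\ln d$.

\subsection{Gradient estimation under drift}
Let $u$ be $M'$-smooth with $|u|\le b$. For a unit vector $e$ and $h>0$, Taylor's formula gives $2b\ge u(x+he)-u(x-he)\ge2h\ip{\nabla u(x)}{e}-M'h^2$. Optimizing over $h$ yields Landau's inequality
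\begin{equation}\label{eq:landau}
\|\nabla u(x)\|\le\sqrt{2M'b}.
\end{equation}
For $u=f_i^t-f_i^{t'}$ it reads
\begin{equation}\label{eq:holder}
\|\nabla f_i^t(x)-\nabla f_i^{t'}(x)\|\le2\sqrt{M\rho|t-t'|}.
\end{equation}
Finite differences read each coordinate of this moving vector at a different time. The next lemma, proved in Appendix~\ref{app:diag}, bounds the resulting error.

\begin{lemma}\label{lem:diag}
Let $\theta_0,\dots,\theta_d\in\R^d$ satisfy $\|\theta_j-\theta_{j'}\|\le H\sqrt{|j-j'|}$, and define $p\in\R^d$ by $p^{(j)}=\theta_j^{(j)}$. Then $\|p-\theta_0\|\le H\sqrt d\,(\pi^{-1}\ln d+3)$.
\end{lemma}
The lemma is a relative of the Rademacher--Menshov inequality. The factor $\pi^{-1}\ln d$ is also familiar from the norm of triangular truncation \cite{acn}.

To estimate the gradients at a point $x$ from time $\tau$ on, we sample along a staircase, as in the discrete gradient of Itoh and Abe \cite{itoh}. With $\nu=\sqrt{\rho/(Mc_d)}$, let
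\begin{equation}\label{eq:stair}
z_{\tau+j}=x+\nu(e_1+\dots+e_j),\ \ j\in\mathbb Z_0^d,\qquad
g_i=\sum_{j=1}^d\frac{f_i^{\tau+j}(z_{\tau+j})-f_i^{\tau+j-1}(z_{\tau+j-1})}{\nu}\,e_j.
\end{equation}
\begin{proposition}\label{prop:grad}
Under Assumptions \ref{ass:smooth} and \ref{ass:drift}, $\|g_i-\nabla f_i^\tau(x)\|\le\eta$ for all $i\in\mathbb Z_0^m$.
\end{proposition}
\textbf{Proof.} By \eqref{eq:holder}, the vectors $\theta_j=\nabla f_i^{\tau+j}(z_{\tau+j})$ satisfy the hypothesis of Lemma~\ref{lem:diag} with $H=2\sqrt{M\rho}+M\nu$. Moreover, $|g_i^{(j)}-\theta_j^{(j)}|\le\rho/\nu+M\nu/2$. The error is therefore at most
\[
\sqrt d\Big(\frac\rho\nu+\frac{M\nu}2\Big)+H\sqrt d\,(c_d-1)\le\sqrt d\Big(\frac\rho\nu+M\nu c_d\Big)+2\omega c_d=\eta.\tag*{$\blacksquare$}
\]

\begin{remark}
The estimator in \cite{szolp} compares all $d$ probes with a single base sample. If $f^{\tau+j}(z)=\frac M2\|z-x\|^2+j\rho$ near $x$, its $j$-th coordinate errs by $M\nu/2+j\rho/\nu\ge\sqrt{2M\rho j}$. Its total error is then at least $\omega\sqrt d$, against $O(\omega\ln d)$ for \eqref{eq:stair}.
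\end{remark}

A single slope can be measured more accurately. For $\|s\|\le1$ and $\nu'=\sqrt{\rho/M}$, two consecutive samples give
\begin{equation}\label{eq:slope}
y_i(s)=\big(f_i^{t+1}(x+\nu's)-f_i^t(x)\big)/\nu'.
\end{equation}
This differs from $\ip{\nabla f_i^t(x)}{s}$ by at most $\frac32\sqrt{M\rho}$. For $\tau\le t\le\tau+4d$, \eqref{eq:holder} then implies
\begin{equation}\label{eq:slopeerr}
|y_i(s)-\ip{\nabla f_i^\tau(x)}{s}|\le6\omega.
\end{equation}

\subsection{Algorithm: Safe Zeroth-Order Optimization under Drift (SZO-D)}
SZO-D, stated in Algorithm~\ref{alg:main}, works in rounds of $4d$ samples. As in SZO-LP, it looks for a direction along which all near-active constraints decrease at a guaranteed rate.

\begin{algorithm}[htbp]
\caption{SZO-D}\label{alg:main}
\textbf{Input:} $x_0$, a margin $\mu\ge12\omega$, the step length $\gamma=\mu/M$
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$, with $\tau=4dk$}
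\State Sample \eqref{eq:stair} at $x=x_k$ to obtain all $f_i^\tau(x_k)$ and $g_i$; set $\mathcal A\gets\mathcal A^\tau(x_k,5L\gamma)$
\If{$\max_{i\ge1}f_i^\tau(x_k)>-3L\gamma$}
\State $s\gets\mathtt{DIR}(\mathcal A,\ell)$ \Comment{restoration}
\Else
\State $s\gets\mathtt{DIR}(\mathcal A\cup\{0\},\eta+4\mu)$ \Comment{descent}
\EndIf
\State Take the remaining samples of the round at $x_k$
\State $x_{k+1}\gets x_k$ if $s=\mathrm{NaN}$, and $x_{k+1}\gets x_k+\gamma s$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{$\mathtt{DIR}(\mathcal I,a)$}\label{alg:dir}
\begin{algorithmic}[1]
\State $\mu_a\gets(a-\eta)/4$, \ $s_0\gets0$, \ $y_{i,0}\gets0$ for $i\in\mathcal I$
\For{$q=0,\dots,d-1$}
\State $\mathcal P_q\gets\{s:\|s\|\le1,\ y_{i,q}+\ip{g_i}{s-s_q}\le-3\mu_a\ \ \forall i\in\mathcal I\}$
\State If $\mathcal P_q=\emptyset$, \textbf{return} NaN
\State $s_{q+1}\gets$ the Euclidean projection of $s_q$ onto $\mathcal P_q$
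\State If $\eta\|s_{q+1}-s_q\|\le\mu_a$, \textbf{return} $s_{q+1}$
\State Measure $y_{i,q+1}\gets y_i(s_{q+1})$ at $x_k$ by \eqref{eq:slope}
\EndFor
\State \textbf{return} NaN
\end{algorithmic}
\end{algorithm}

\subsubsection{Finding the direction}
A single tightened subproblem would pay for the error $\eta$ twice: once to remain solvable, and once to make its solution valid for the true gradients. This would lose a factor of four in the drift rate. Algorithm~\ref{alg:dir} pays only once, because it corrects the linear model with measured slopes. Such corrections are known as constraint adaptation \cite{chachuat}, and the termination argument is that of the relaxation method for linear inequalities \cite{motzkin}. A round needs at most $(d+1)+2d\le4d$ samples.

\begin{lemma}\label{lem:dir}
Let $\mu_a\ge12\omega$ and $G_i=\nabla f_i^\tau(x_k)$. Any vector $s$ returned by $\mathtt{DIR}(\mathcal I,a)$ satisfies $\|s\|\le1$ and $\ip{G_i}{s}\le-\mu_a$ for $i\in\mathcal I$. If some $s^*$ with $\|s^*\|\le1$ satisfies $\ip{G_i}{s^*}\le-a$ for all $i\in\mathcal I$, the output is not NaN.
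\end{lemma}
\textbf{Proof.} Proposition~\ref{prop:grad} and \eqref{eq:slopeerr} give, for every $s$,
\begin{equation}\label{eq:model}
|y_{i,q}+\ip{g_i}{s-s_q}-\ip{G_i}{s}|\le\mu_a+\eta\|s-s_q\|.
\end{equation}
The first claim follows by taking $s=s_{q+1}$.

For the second, suppose $\|s^*-s_q\|\le1$, which is true for $q=0$. By \eqref{eq:model}, the model values at $s^*$ are at most $-a+\mu_a+\eta=-3\mu_a$. So $s^*\in\mathcal P_q$, and
\[
\|s^*-s_{q+1}\|^2\le\|s^*-s_q\|^2-\|s_{q+1}-s_q\|^2.
\]
By induction, no $\mathcal P_q$ is empty and $\sum_q\|s_{q+1}-s_q\|^2\le1$. Since $4\le c_d\le4\sqrt d$, we have $\eta\le3c_d\omega\le\sqrt d\,\mu_a$. The test in Line 6 therefore cannot fail $d$ times. \done

\subsubsection{Choosing between restoration and descent}
The objective is ignored when a constraint comes within $3L\gamma$ of its limit. In all other rounds the method either lowers the objective together with the near-active constraints, or receives NaN. The latter outcome certifies approximate stationarity.

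\section{Safety and tracking properties of the approach}
\begin{theorem}\label{thm:upper}
Let the sequence \eqref{eq:problem} be admissible, and suppose that
\begin{equation}\label{eq:cond}
\mu\ge12\omega,\qquad\eta+4\mu\le\ell,\qquad6L\mu/M\le r.
\end{equation}
\begin{itemize}
\item[1.] Every sample of SZO-D is feasible.
\item[2.] Suppose $\Delta=f_0^0(x_0)-\inf_{\R^d}f_0^0$ is finite. Among the first $K$ rounds, at most
\[
\frac{2M\Delta}{\mu^2}+\frac{112\,L}{\ell-\eta}\cdot\frac{\omega^2}{\mu^2}\,K
\]
contain a sample that is not $(\eta+5\mu,\,6L\mu/M)$-stationary at the time it is taken.
\end{itemize}
\end{theorem}
\textbf{Proof.} Put $\Psi^t(x)=\max\{-4L\gamma,\max_{i\ge1}f_i^t(x)\}$ and $\Psi_k=\Psi^{4dk}(x_k)$, so that $\Psi_0=-4L\gamma$. By \eqref{eq:cond}, $\mu\le\mu_\ell\le L/4$, and the drift over one round is at most
\begin{equation}\label{eq:round}
4d\rho=4\omega^2/M\le\gamma\mu/36.
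\end{equation}
If $\mathtt{DIR}(\mathcal I,a)$ returns a vector in round $k$, then Lemma~\ref{lem:dir} and smoothness give
\begin{equation}\label{eq:decrease}
f_i^\tau(x_{k+1})\le f_i^\tau(x_k)-\gamma\mu_a+M\gamma^2/2\le f_i^\tau(x_k)-\gamma\mu_a/2,\qquad i\in\mathcal I.
\end{equation}
Constraints outside $\mathcal A$ satisfy $f_i^\tau(x_{k+1})\le-4L\gamma$ by Lipschitz continuity.

\textit{Proof of Point 1.} We show by induction that $\Psi_k\le-2L\gamma$. In a restoration round, $x_k\in\Omega^\tau$ and $\mathcal A\subset\mathcal A^\tau(x_k,r)$. Assumption~\ref{ass:mfcq} and Lemma~\ref{lem:dir} then guarantee that a vector is returned. As $\Psi_k>-3L\gamma$ and $\gamma\mu_\ell/2\le L\gamma$, we obtain
\begin{equation}\label{eq:restore}
\Psi^\tau(x_{k+1})\le\Psi_k-\gamma\mu_\ell/2,
\end{equation}
and \eqref{eq:round} gives $\Psi_{k+1}\le\Psi_k$. In any other round, $\Psi^\tau(x_{k+1})\le\Psi_k\le-3L\gamma$, and \eqref{eq:round} gives $\Psi_{k+1}\le-2L\gamma$.

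Each sample $z_t$ of round $k$ lies within $\omega/M\le\gamma/12$ of $x_k$. Together with \eqref{eq:holder} and \eqref{eq:round}, this yields
\begin{equation}\label{eq:near}
|f_i^t(z_t)-f_i^\tau(x_k)|\le L\gamma,\qquad\|\nabla f_i^t(z_t)-\nabla f_i^\tau(x_k)\|\le5\omega\le\mu.
\end{equation}
In particular, $z_t\in\Omega^t$.

\textit{Proof of Point 2.} By the minimax theorem, $\min_{\|s\|\le1}\max_{i\in\mathcal I}\ip{G_i}{s}$ equals minus the distance from $0$ to the convex hull of the $G_i$. If the output is NaN, Lemma~\ref{lem:dir} therefore shows that $x_k$ is $(\eta+4\mu,5L\gamma)$-stationary at time $\tau$. By \eqref{eq:near}, all samples of that round are then stationary as claimed.

It remains to bound the number $N$ of rounds in which a vector is returned. Let $\Lambda=3L/\mu_\ell=12L/(\ell-\eta)$ and $\Phi_k=f_0^{4dk}(x_k)+\Lambda\Psi_k$. With time frozen at $\tau$, a descent step lowers this potential by at least $\gamma\mu/2$, by \eqref{eq:decrease}. A restoration step lowers it by at least $\Lambda\gamma\mu_\ell/2-L\gamma\ge\gamma\mu/2$, by \eqref{eq:restore}. Drift adds at most $4d\rho(1+\Lambda)$ per round. Finally, $\Psi_K\ge\Psi_0$ and Assumption~\ref{ass:drift} give $\Phi_0-\Phi_K\le\Delta+4d\rho K$. Hence
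\[
\frac{N\mu^2}{2M}\le\Delta+(2+\Lambda)\frac{4\omega^2}{M}K.
\]
The claim follows from $2+\Lambda\le14L/(\ell-\eta)$. \done

\section{The critical drift rate}
In this section $L>\ell>0$ and $M,r>0$ are fixed, the number $m\ge1$ of constraints is arbitrary, and
\[
\rho_d:=\frac{\pi^2}{4}\cdot\frac{\ell^2}{M\,d\,\ln^2d}.
\]
The dimension from which the statements hold does not depend on $m$ or on the method.

\begin{theorem}\label{thm:main}
For every $\zeta\in(0,1)$ and all sufficiently large $d$, the following hold.
\begin{itemize}
\item[1.] If $\rho\le(1-\zeta)\rho_d$, then SZO-D with $\mu=12\omega$ takes only feasible samples on every admissible sequence.
\item[2.] If $\rho\ge(1+\zeta)\rho_d$, then for every deterministic or randomized method there is an admissible sequence on which it takes an infeasible sample with probability one.
\end{itemize}
\end{theorem}
Point 1 follows from Theorem~\ref{thm:upper}. Indeed, $\omega\to0$ and $\limsup\eta\le\sqrt{1-\zeta}\,\ell$, so \eqref{eq:cond} holds for large $d$.

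Point 2 rests on the next proposition. The usual resisting oracle \cite{ny} hides a direction by choosing it orthogonal to all queries, which works for fewer than $d$ of them. At the rate $\rho_d$, the constraint needs order $d\ln^2d$ steps to change by a constant, and by then the queries may span $\R^d$ many times over. We show that the drift itself can keep a slope hidden for that long.

\begin{proposition}\label{prop:hide}
Fix $a,M'>0$ and $\xi\in(0,1)$, let $d$ be sufficiently large, and put
\[
\rho'=(1+3\xi)^2\frac{\pi^2a^2}{4M'd\ln^2d}.
\]
For any $T\le d^2$ and $z_0,\dots,z_T\in\R^d$, there are a unit vector $v$ and $M'$-smooth functions $\varphi^t,\psi^t$, $t\in\mathbb Z_0^T$, with $|\varphi^{t+1}-\varphi^t|\le\rho'$ and $|\psi^{t+1}-\psi^t|\le\rho'$ on $\R^d$, such that for all $t$:
\begin{itemize}
\item[(i)] $a\ip{v}{z_t}+\varphi^t(z_t)=0$ and $|\varphi^t|\le a\xi\max_{t'}\|z_{t'}\|+a^2\xi^2/(2M')$;
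\item[(ii)] $\psi^t(z_t)=0$, $\|\nabla\psi^t(z_t)\|\ge(1-\xi)a$ and $|\psi^t|\le(1+\xi)^2a^2/(2M')$.
\end{itemize}
\end{proposition}
The proof is in Appendix~\ref{app:hide}. Its key step is a matrix lemma showing that arbitrary query directions are no harder to neutralize than orthonormal ones. Appendix~\ref{app:lower} then proves Point 2. The feasible set there is a slightly deformed ball that moves slowly along a hidden direction $v$. To the method, it appears to shrink to nothing.

The proposition also limits the accuracy of tracking. Appendix~\ref{app:track} proves the following result, which identifies the best accuracy of a deterministic method as $(2/\pi+o(1))\sqrt{M\rho d}\,\ln d$.

\begin{theorem}\label{thm:track}
Fix $\epsilon\in(0,\ell)$ and $\zeta\in(0,1)$, and let $\rho=(\epsilon/\ell)^2\rho_d$. For all sufficiently large $d$, the following hold.
\begin{itemize}
\item[1.] On every admissible sequence with $f_0^0$ bounded below, SZO-D with $\mu=\sqrt{\omega\ell}$ takes only feasible samples. The times $t$ at which $z_t$ is not $((1+\zeta)\epsilon,\zeta r)$-stationary have upper density at most $\zeta$.
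\item[2.] For every deterministic method there is an admissible sequence with uniformly bounded objectives on which the times $t$ at which $z_t$ is $((1-\zeta)\epsilon,r)$-stationary have upper density at most $\zeta$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:main} does not say that a randomized method fails soon. Our last result, proved in Appendix~\ref{app:random}, shows that failure can be postponed for an exponentially long time until the drift reaches order $1/d$.

\begin{theorem}\label{thm:random}
There are an absolute constant $c_0>0$ and constants $c,C>0$, depending only on $L,\ell,M,r$, such that the following hold for all sufficiently large $d$.
\begin{itemize}
\item[1.] If $\rho\le c/d$, then on every admissible sequence the first $T$ samples of a randomized variant of SZO-D are feasible with probability at least $1-2(m+1)Te^{-c_0d}$.
\item[2.] If $\rho\ge C/d$, then for every method there is an admissible sequence on which one of the first $d$ samples is infeasible with probability at least $1/2$.
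\end{itemize}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:upper} holds for every $d\ge2$, but the matching lower bounds are asymptotic, and their proofs need a very large $d$. We do not claim that \eqref{eq:cond} is numerically tight for small systems.
\end{remark}

\section{Conclusion}
For smooth, uniformly regular constraints and exact measurements, we determined the leading term of the largest drift under which a zeroth-order method can remain feasible forever in high dimension. It depends on the slope and the curvature of the constraints, but not on their number, their Lipschitz constant or the initial margin. It is attained by combining the inward tightening of SZO-LP with staircase differences and measured corrections of the direction. The exact threshold in a fixed dimension and the best achievable time to the first violation under stochastic noise remain open.

\section*{Appendix}
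\appendix
\section{Proof of Lemma \ref{lem:diag}}\label{app:diag}
Let $u(t)=\sum_{q=0}^{d-1}\hat u_qe^{2\pi\mathrm iqt/d}$ be a real $d$-periodic sequence. Parseval's identity for the indicator of $q$ consecutive residues gives $\sum_{k=1}^{d-1}\sin^2(\pi kq/d)/\sin^2(\pi k/d)=q(d-q)$. Consequently,
\[
E(u):=\sum_{k=1}^{d-1}\sum_{t=0}^{d-1}\frac{(u(t+k)-u(t))^2}{\sin^2(\pi k/d)}=4d\sum_{q=1}^{d-1}q(d-q)|\hat u_q|^2.
\]
Since $\sum_{q=1}^{d-1}1/(q(d-q))\le2(1+\ln d)/d$, the Cauchy--Schwarz inequality yields, for every $t$,
\begin{equation}\label{eq:sobolev}
(u(t)-\hat u_0)^2\le\frac{1+\ln d}{2d^2}\,E(u).
\end{equation}

Set $\theta'_t=\theta_t-\frac td(\theta_d-\theta_0)$ for $t\in\mathbb Z_0^d$, and extend this sequence $d$-periodically. Let $\bar\theta$ be its mean and $D_k=\sum_{t=0}^{d-1}\|\theta'_{t+k}-\theta'_t\|^2$. Then $\theta'_{t+k}-\theta'_t=Y_t-\frac kd(\theta_d-\theta_0)$, where
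\[
Y_t=\begin{cases}\theta_{t+k}-\theta_t,&t+k\le d,\\(\theta_d-\theta_t)+(\theta_{t+k-d}-\theta_0),&t+k>d.\end{cases}
\]
The increments of $\theta'$ sum to zero, so the subtracted vector is the mean of the $Y_t$. We have $\|Y_t\|^2\le H^2k$ in the first case. In the second, which occurs fewer than $k$ times, $\|Y_t\|^2\le2H^2k$. Hence $D_k\le\sum_t\|Y_t\|^2\le H^2k(d+k)$. Using $D_k=D_{d-k}$ and $\sin^{-2}y\le y^{-2}+1$ on $(0,\pi/2]$, we get
\begin{align*}
\sum_{k=1}^{d-1}\frac{D_k}{\sin^2(\pi k/d)}&\le2H^2\sum_{1\le k\le d/2}k(d+k)\Big(\frac{d^2}{\pi^2k^2}+1\Big)\\
&\le\frac{2H^2d^3}{\pi^2}\Big(1+\ln\frac d2+\frac12+\frac{3\pi^2}8\Big)\le\frac{2H^2d^3}{\pi^2}(\ln d+5).
\end{align*}
Define $p'$ by $\ip{p'}{e_j}=\ip{\theta'_j}{e_j}$. Apply \eqref{eq:sobolev} to $u(t)=\ip{\theta'_t}{e_j}$ at $t=j$, and sum over $j$:
\[
\|p'-\bar\theta\|^2\le\frac{H^2d}{\pi^2}(\ln d+1)(\ln d+5)\le\frac{H^2d}{\pi^2}(\ln d+3)^2.
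\]
Moreover, $\|p-p'\|\le\|\theta_d-\theta_0\|\le H\sqrt d$. The identity $\theta'_t-\theta_0=(1-\frac td)(\theta_t-\theta_0)+\frac td(\theta_t-\theta_d)$ gives $\|\bar\theta-\theta_0\|\le H\sqrt d$. Adding the three bounds and using $3/\pi+2<3$ proves the lemma. \done

\section{Proof of Proposition \ref{prop:hide}}\label{app:hide}
We first construct slowly varying matrices that annihilate given vectors. We then use them to choose gradients at the points $z_t$, and finally interpolate.

\begin{lemma}\label{lem:matrix}
Let $S$ be a set with a distinguished element $*$. For $j\in\mathbb Z_1^N$, let $t_j\in S$, $u_j\in\R^d$ and $h_j:S\to[0,1]$, with $h_j(t_j)=1$ and $h_j(*)=0$. Then there are $d\times d$ matrices $A_t$, $t\in S$, with $\|A_t\|\le1$, $A_*=I$ and $A_{t_j}u_j=0$ for all $j$, such that
\[
\|A_t-A_{t'}\|_F^2\le\sum_{j=1}^N(h_j(t)-h_j(t'))^2\qquad\text{for all }t,t'\in S.
\]
\end{lemma}
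\textbf{Proof.} Start from $A_t=I$ and treat $j=1,\dots,N$ in turn. If $A_{t_j}u_j=0$, change nothing. Otherwise let $y=A_{t_j}u_j/\|A_{t_j}u_j\|$ and $a_t=A_t^\top y$. Choose $\alpha_t\in[0,1]$ with $\|\alpha_ta_t\|=\min\{\|a_t\|,1-h_j(t)\}$, and replace $A_t$ by
\[
A_t'=\big(I-(1-\alpha_t)yy^\top\big)A_t=(I-yy^\top)A_t+y(\alpha_ta_t)^\top.
\]
This is a left multiplication by a contraction, so it preserves the norm bound and all earlier kernel conditions. Also, $\alpha_*=1$ gives $A_*'=I$, and $\alpha_{t_j}=0$ gives $A'_{t_j}u_j=0$.

The squared Frobenius distance changes by $\|\alpha_ta_t-\alpha_{t'}a_{t'}\|^2-\|a_t-a_{t'}\|^2$. Write
\[
\|a_t-a_{t'}\|^2=(\|a_t\|-\|a_{t'}\|)^2+2\big(\|a_t\|\|a_{t'}\|-\ip{a_t}{a_{t'}}\big).
\]
The rescaling multiplies the second, non-negative term by $\alpha_t\alpha_{t'}\le1$. The first term becomes at most $\max\{(\|a_t\|-\|a_{t'}\|)^2,(h_j(t)-h_j(t'))^2\}$. The increase is thus at most $(h_j(t)-h_j(t'))^2$. \done

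\begin{lemma}\label{lem:slopes}
Fix $\xi>0$, let $d$ be sufficiently large, and put $\chi_n=\pi\sqrt{n/d}/\ln d$. For any $T\le d^2$ and $z_0,\dots,z_T\in\R^d$, there are a unit vector $v$ and vectors $\theta_0,\dots,\theta_T$ such that, for all $t,t'$ and $n=|t-t'|$,
\begin{itemize}
\item[(a)] $\|\theta_t-v\|\le\xi$ and $|\ip{v}{z_t}|\le\xi\|z_t\|$;
\item[(b)] $\|\theta_t-\theta_{t'}\|\le(1+\xi)\chi_n$;
\item[(c)] $|\ip{\theta_t}{z_{t'}-z_t}|\le\xi\chi_n\|z_{t'}-z_t\|$.
\end{itemize}
\end{lemma}
\textbf{Proof.} All $o(\cdot)$ terms below are uniform in the points and the times. Let $\kappa=\lceil\ln d\rceil$ and $J=\ln(d/\kappa^{12})=(1-o(1))\ln d$. Let $\Gamma(y)$ be $J^{-1}\ln(d/|y|)$ clipped to $[0,1]$, so that $\Gamma=1$ on $[-\kappa^{12},\kappa^{12}]$. Then
\begin{equation}\label{eq:profile}
\int_\R\Gamma^2\le\frac{4d}{J^2},\qquad
\int_\R(\Gamma(y+n)-\Gamma(y))^2\,dy\le\frac1{J^2}\min\Big\{\pi^2n,\ \frac{2n^2}{\kappa^{12}}\Big\}.
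\end{equation}
The first inequality uses $\int_0^1\ln^2y\,dy=2$. The bound $\pi^2n$ holds because clipping is $1$-Lipschitz and $\pi^{-1}\ln|(y+n)/y|$ is the Hilbert transform of the indicator of $[-n,0]$, so its squared $L^2$ norm is $n$. The other bound follows from $\int(\Gamma')^2\le2/(J^2\kappa^{12})$.

\textit{The matrices.} Let $S=\mathbb Z_0^T\cup\{*\}$. For each integer $j$ with $0\le j\kappa^5\le T$, set $h_j(*)=0$ and
\[
h_j(t)=\kappa^{-5}\int_{j\kappa^5}^{(j+1)\kappa^5}\Gamma(t-y)\,dy,
\]
so that $h_j(j\kappa^5)=1$. Apply Lemma~\ref{lem:matrix} to all triples $(j\kappa^5,z_t,h_j)$ with $j\kappa^5\le t<(j+1)\kappa^5+\kappa^4$ and $t\le T$. Each $j$ contributes at most $\kappa^5(1+1/\kappa)$ triples. Jensen's inequality and \eqref{eq:profile} give
\begin{equation}\label{eq:frob}
\|A_t-I\|_F\le\frac{\sqrt{8d}}J,\qquad
\|A_t-A_{t'}\|_F\le\min\Big\{(1+o(1))\frac{\pi\sqrt n}{\ln d},\ \frac{2n}{J\kappa^6}\Big\}.
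\end{equation}

\textit{The direction.} Let $g$ be a standard Gaussian vector and $\beta=3\sqrt{\ln d}$. By Gaussian concentration, each of the inequalities
\[
\|D^\top g\|\le\|D\|_F+\beta\|D\|,\qquad|\ip{g}{u}|\le\beta\|u\|
\]
fails with probability at most $2d^{-9/2}$, for a fixed matrix $D$ or vector $u$. We impose them for all $D\in\{A_t-I,\,A_t-A_{t'}\}$ and all $u\in\{z_t,\,A_t(z_{t'}-z_t)\}$. These are $O(d^4)$ conditions, so some $g$ with $\|g\|=(1+o(1))\sqrt d$ satisfies all of them. Put $v=g/\|g\|$ and $\theta_t=A_t^\top v$. Then (a) follows from \eqref{eq:frob} and $\|A_t-I\|\le2$.

For (b) and (c), the case $n=0$ is trivial. If $n\ge\kappa^4$, then $\beta=o(\sqrt n/\ln d)$. So (b) follows from \eqref{eq:frob} and $\|A_t-A_{t'}\|\le2$, and (c) follows from $\|A_t\|\le1$.

If $1\le n<\kappa^4$, then $\|(A_t-A_{t'})^\top g\|\le2(1+\beta)n/(J\kappa^6)=o(\sqrt n/\ln d)$, which gives (b). For (c), let $j=\lfloor\min\{t,t'\}/\kappa^5\rfloor$. The matrix $A_{j\kappa^5}$ annihilates both $z_t$ and $z_{t'}$, and $|t-j\kappa^5|\le2\kappa^5$. Therefore
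\[
|\ip{g}{A_t(z_{t'}-z_t)}|\le\beta\|A_t-A_{j\kappa^5}\|_F\|z_{t'}-z_t\|\le\frac{4\beta}{J\kappa}\|z_{t'}-z_t\|,
\]
and $4\beta/(J\kappa)=o(1/\ln d)$. \done

\medskip
The next lemma is a time-dependent form of Wells' extension theorem \cite{wells}. Its proof uses the convex envelope formula of Azagra, Le Gruyer and Mudarra \cite{alm}.

\begin{lemma}\label{lem:extend}
Let $z_t,p_t\in\R^d$ and $y_t\in\R$, $t\in\mathbb Z_0^T$, satisfy $|y_t|+\|p_t\|^2/(2M')\le b$ and
\begin{equation}\label{eq:wells}
y_{t'}-y_t-\tfrac12\ip{p_t+p_{t'}}{z_{t'}-z_t}-\frac{M'}4\|z_{t'}-z_t\|^2+\frac{\|p_{t'}-p_t\|^2}{4M'}\le\rho'|t-t'|
\end{equation}
for all $t,t'$. Then there are $M'$-smooth functions $\phi^t$ with $|\phi^t|\le b$, $|\phi^{t+1}-\phi^t|\le\rho'$, $\phi^t(z_t)=y_t$ and $\nabla\phi^t(z_t)=p_t$.
\end{lemma}
\textbf{Proof.} Let $P_t^\pm(x)=y_t+\ip{p_t}{x-z_t}\pm\frac{M'}2\|x-z_t\|^2$. Completing the square shows that the left side of \eqref{eq:wells} equals $\max_x(P_{t'}^-(x)-P_t^+(x))$. Also $P_t^-\le b$ and $P_t^+\ge-b$. By the triangle inequality in time, the functions
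\[
V^t=\max\big\{-b,\ \max_{t'}(P_{t'}^--\rho'|t-t'|)\big\},\qquad U^t=\min\big\{b,\ \min_{t'}(P_{t'}^++\rho'|t-t'|)\big\}
\]
satisfy $V^t\le U^t$. Let $W^t$ be the convex envelope of $U^t+\frac{M'}2\|\cdot\|^2$, and set $\phi^t=W^t-\frac{M'}2\|\cdot\|^2$.

Since $V^t+\frac{M'}2\|\cdot\|^2$ is convex, $V^t\le\phi^t\le U^t$. This gives $|\phi^t|\le b$ and $P_t^-\le\phi^t\le P_t^+$, and hence the interpolation conditions. Taking the convex envelope is monotone and commutes with adding constants, so $|\phi^{t+1}-\phi^t|\le\sup|U^{t+1}-U^t|\le\rho'$.

Finally, $G=U^t+\frac{M'}2\|\cdot\|^2$ satisfies $G(x+h)+G(x-h)-2G(x)\le2M'\|h\|^2$, because it is a minimum of quadratics that do. Translating all points of a convex combination by $\pm h$ shows that $W^t$ inherits this bound. As $W^t$ is convex, the second differences of $\phi^t$ are at most $M'\|h\|^2$ in absolute value. Its mollifications thus have Hessians of norm at most $M'$, and so $\phi^t$ is $M'$-smooth. \done

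\medskip
To prove Proposition~\ref{prop:hide}, take $v$ and $\theta_t$ from Lemma~\ref{lem:slopes}. Use the data $(y_t,p_t)=(-a\ip{v}{z_t},\,a(\theta_t-v))$ for $\varphi^t$, and $(y_t,p_t)=(0,a\theta_t)$ for $\psi^t$. Let $D=\|z_{t'}-z_t\|$ and $n=|t-t'|$. In both cases, the left side of \eqref{eq:wells} equals
\[
-\frac a2\ip{\theta_t+\theta_{t'}}{z_{t'}-z_t}-\frac{M'D^2}4+\frac{a^2\|\theta_t-\theta_{t'}\|^2}{4M'}.
\]
By (b) and (c), this is at most
\[
a\xi\chi_nD-\frac{M'D^2}4+\frac{a^2(1+\xi)^2\chi_n^2}{4M'}\le\frac{a^2\chi_n^2}{4M'}\big(4\xi^2+(1+\xi)^2\big)\le\rho'n.
\]
Lemma~\ref{lem:extend} and (a) now give (i) and (ii). \done

\section{Proof of Point 2 of Theorem \ref{thm:main}}\label{app:lower}
We take $x_0=0$, $f_0^t\equiv0$ and $f_i^t\equiv-2r$ for $i\ge2$, and we draw the sequence $f_1^t$ at random.

\textit{Constants.} Choose $a\in(\ell,L)$ and $M'\in(0,M)$ with $a^2/M'<(1+\zeta)\ell^2/M$. Then choose $R$ so large that
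\begin{equation}\label{eq:R}
aR>6r,\qquad \ell':=a\sqrt{1-6r/(aR)}>\ell,\qquad a/R+M'\le M.
\end{equation}
Finally, choose $\xi$ so small that $(1+3\xi)^2a^2/M'<(1+\zeta)\ell^2/M$ and that $b=2aR\xi+a^2\xi^2/(2M')$ satisfies
\[
b\le r/4,\qquad\sqrt{2M'b}\le\min\{\ell'-\ell,\ L-a\}.
\]
None of these constants depends on $d$. Define $Q(y)=a\|y\|^2/(2R)$ for $\|y\|\le R$, and $Q(y)=a(\|y\|-R/2)$ otherwise. This function is $a$-Lipschitz and $(a/R)$-smooth.

\textit{The random sequence.} Let $T=\lfloor d^2/2\rfloor$. Divide time into periods of length $2T$, with local time $t\in\mathbb Z_0^{2T}$. Local time $2T$ is local time $0$ of the next period. Let $\mathcal N$ be a finite subset of the ball $\{\|x\|\le2R\}$ that comes within $1/(Ld^2)$ of each point of the ball.

For each period, draw a \emph{guess} $\bar z=(\bar z_1,\dots,\bar z_T)$ uniformly from $\mathcal N^T$, and set $\bar z_t=0$ at the other local times. Let $v$ and $\varphi^t$ be given by Proposition~\ref{prop:hide} for these points, so that $|\varphi^t|\le b$. With $\sigma_t=R(1-|1-t/T|)$, define
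\begin{equation}\label{eq:ball}
f_1^t(x)=Q(x-\sigma_tv)-\frac{aR}2+r-\frac{\sigma_t}R\varphi^t(x)+n_t,
\end{equation}
where the $n_t$ are uniform on $[-2d^{-2},2d^{-2}]$. All draws are independent. Since $\sigma_0=\sigma_{2T}=0$, consecutive periods fit together.

\textit{Every realization is admissible.} Let $d$ be large, so that $|n_t|\le b$. By \eqref{eq:landau}, $\|\nabla\varphi^t\|\le\sqrt{2M'b}$, and Assumption~\ref{ass:smooth} follows. The change per step is at most $\rho'+(aR+b)/T+4d^{-2}$, which is below $(1+\zeta)\rho_d$ for large $d$. Also $f_1^0(0)\le-aR/2+r+b\le-r$.

If $\|x-\sigma_tv\|\ge R$, then $f_1^t(x)\ge r-2b>0$. Feasible points therefore satisfy $\|x-\sigma_tv\|<R$ and $\|x\|\le2R$. If in addition $f_1^t(x)\ge-r$, then $Q(x-\sigma_tv)\ge aR/2-3r$. This gives $\|\nabla Q(x-\sigma_tv)\|\ge\ell'$ and $\|\nabla f_1^t(x)\|\ge\ell$, so Assumption~\ref{ass:mfcq} holds.

\textit{Each period causes a violation with probability bounded below.} At feasible points,
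\[
f_1^t(x)=N_t(x)-E_t(x)+n_t,
\]
where
\[
N_t(x)=\frac{a}{2R}\big(\|x\|^2+\sigma_t^2-R^2\big)+r,\qquad E_t(x)=\frac{\sigma_t}R\big(a\ip{v}{x}+\varphi^t(x)\big).
\]
The function $N_t$ does not depend on the guess, and $N_T\ge r$ everywhere. The function $E_t$ is $L$-Lipschitz and vanishes at $\bar z_t$. Let $\bar E_t$ be $E_t$ clipped to $[-d^{-2},d^{-2}]$.

Condition on the seed of the method and on all functions up to local time $0$ of a period. The guess and $n_1,\dots,n_T$ are independent of this information. For $w\in\R^T$, let $Z_1(w),\dots,Z_T(w)$ be the queries of the method when its query $Z_t$ is answered by $N_t(Z_t)+w_t$. Note that $Z_t(w)$ depends only on $w_1,\dots,w_{t-1}$. Partition the cube $[-d^{-2},d^{-2}]^T$ into sets $\mathcal W_{\bar z}$, $\bar z\in\mathcal N^T$, by letting $\bar z_t$ be the point of $\mathcal N$ nearest to $Z_t(w)$, with ties broken in a fixed order.

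Suppose that the guess is $\bar z$ and that, for some $w\in\mathcal W_{\bar z}$,
\begin{equation}\label{eq:shear}
n_t=w_t+\bar E_t(Z_t(w)),\qquad t\in\mathbb Z_1^T.
\end{equation}
We claim that one of the samples at local times $1,\dots,T$ is infeasible. Assume the contrary. If the query at time $t$ is $Z_t(w)$, its feasibility places it within $1/(Ld^2)$ of $\bar z_t$. There $E_t=\bar E_t$, so the answer is $N_t(Z_t(w))+w_t$. By induction this holds for all $t\le T$. The last answer is then at least $r-d^{-2}>0$, a contradiction.

For fixed $\bar z$, the map $w\mapsto(n_1,\dots,n_T)$ in \eqref{eq:shear} shifts each coordinate by a function of the earlier ones. It is therefore injective and preserves volume. It sends $\mathcal W_{\bar z}$ into $[-2d^{-2},2d^{-2}]^T$. The conditional probability of a violation in this period is thus at least
\[
\sum_{\bar z\in\mathcal N^T}\frac1{|\mathcal N|^T}\cdot\frac{\mathrm{vol}(\mathcal W_{\bar z})}{(4d^{-2})^T}=(2|\mathcal N|)^{-T}>0.
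\]
This bound is the same for every period and every past, so a violation occurs almost surely. By Fubini's theorem, almost every realization of the sequence causes a violation with probability one over the seed. \done

\section{Proof of Theorem \ref{thm:track}}\label{app:track}
As $d\to\infty$, we have $\omega\to0$, $\mu\to0$, $\omega/\mu\to0$ and $\eta\to\epsilon<\ell$. Point 1 therefore follows from Theorem~\ref{thm:upper}.

For Point 2, let $f_i^t\equiv-2r$ for $i\ge1$, so that no constraint is ever near-active. Let $(z_t)$ be the queries of the method when every objective value it sees is $0$. Put $a=(1-\zeta/2)\epsilon$ and $M'=M$, and fix $\xi$ with $(1+3\xi)a<\epsilon$ and $(1-\xi)a>(1-\zeta)\epsilon$.

Divide time into periods of length $d^2$. In each, take $\psi^t$ from Proposition~\ref{prop:hide} for the queries of that period, and set, in local time,
\[
f_0^t=\min\{1,\ t\,d^{-3/2},\ (d^2-t)\,d^{-3/2}\}\,\psi^t.
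\]
These functions vanish at the ends of each period and are $M$-smooth and uniformly bounded. By \eqref{eq:landau}, their Lipschitz constant is at most $(1+\xi)a<L$. They change by at most $\rho'+O(d^{-3/2})\le\rho$ per step for large $d$. Since $f_0^t(z_t)=0$, the method does query $(z_t)$. At all but $O(d^{3/2})$ times of each period, $\|\nabla f_0^t(z_t)\|\ge(1-\xi)a>(1-\zeta)\epsilon$. \done

\section{Proof of Theorem \ref{thm:random}}\label{app:random}
\textit{Proof of Point 1.} In each round, draw a Haar-distributed $U\in SO(d)$ with columns $u_j$. Replace \eqref{eq:stair} by $g_i=\sum_jy_i(u_j)u_j$, with the slopes measured by \eqref{eq:slope}. This takes $2d$ samples, the first of them at $x_k$, so the round still fits in $4d$ steps.

Let $\Delta_j$ be the change of $\nabla f_i^t(x_k)$ between time $\tau$ and the $j$-th measurement. It does not depend on $U$, and $\|\Delta_j\|\le3\omega$ by \eqref{eq:holder}. We have
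\[
\|g_i-\nabla f_i^\tau(x_k)\|\le\tfrac32\omega+F(U),\qquad F(U)=\Big(\sum_j\ip{\Delta_j}{u_j}^2\Big)^{1/2}.
\]
The function $F$ has mean at most $3\omega$ and is $3\omega$-Lipschitz in the Frobenius norm. A $\lambda$-Lipschitz function on $SO(d)$ exceeds its mean by more than $\lambda$ with probability at most $2e^{-c_0d}$, for an absolute $c_0>0$ \cite[Ch.~5]{meckes}. Except with probability $2(m+1)e^{-c_0d}$ per round, all gradient errors are thus at most $8\omega$.

Apart from \eqref{eq:cond}, the proofs of Lemma~\ref{lem:dir} and Theorem~\ref{thm:upper} use only that $\eta$ bounds these errors and that $\eta\le\sqrt d\,\mu$. We may therefore run the method with $\eta=8\omega$ and $\mu=12\omega$. Condition \eqref{eq:cond} becomes $56\omega\le\ell$ and $72L\omega\le Mr$, which has the form $\rho\le c/d$. A union bound over the rounds gives Point 1.

\textit{Proof of Point 2.} Fix $a\in(\ell,L)$ and $R$ satisfying \eqref{eq:R} with $M'=0$. Draw $v$ uniformly from the unit sphere, and let
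\[
f_1^t(x)=Q(x-\sigma_tv)-aR/2+r,\qquad\sigma_t=\min\{R,\rho t/a\}.
\]
With the other functions as in Appendix~\ref{app:lower}, the verification given there shows that the sequence is admissible. Let $T=\lceil aR/\rho\rceil$ and $C=2a^2R^2/r$. For large $d$, we have $T+1\le rd/(aR)<d$.

Let $\Pi$ be the orthogonal projector onto the span of $z_0,\dots,z_T$. An answer depends on $v$ only through $\ip{v}{z_t}$. Given the earlier inner products, the component of $v$ orthogonal to the earlier queries is rotation invariant. The coordinates of $v$ along the orthonormalized queries are therefore distributed as for fixed queries, and $\mathbb E\|\Pi v\|^2\le(T+1)/d\le r/(aR)$.

If $z_T$ is feasible, then
\[
R^2(1-\|\Pi v\|^2)\le\|z_T-Rv\|^2\le R^2\Big(1-\frac{2r}{aR}\Big).
\]
By Markov's inequality this has probability at most $1/2$. Averaging over $v$ yields a fixed sequence with the required property. \done

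\end{document}
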